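# CORNERS OF LIPSCHITZIAN EXTREMALS AND THE REACH OF SECOND ORDER SUFFICIENT CONDITIONS IN THE PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In 1942 McShane⁽¹⁾ established a sufficiency theorem for a weak relative minimum in the problem of Bolza which requires no normality, the multipliers being allowed to depend on the variation. His proof is for curves of class $C^2$. In his closing section he states that continuity of the tangent is inessential, and that the theorem can be extended to rectifiable curves if the strengthened Clebsch condition is made uniform. We ask how far an extension of this kind can go.

The difficulty is that McShane's first order neighborhoods are neighborhoods of curves. A comparison curve may have its corners at abscissas different from those of the extremal. For finitely many moving corners there is now an extensive second order theory⁽²⁾. Minimizing curves, however, may have infinitely many corners. In Fuller's problem the corners accumulate⁽³⁾, and Sussmann⁽⁴⁾ showed that every measurable control is time-optimal for some smooth system.

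Our first observation is that the extension, taken as it stands, is false when McShane's inequalities defining a neighborhood are applied to Lipschitzian representations. There is a counterexample in the plane, with a polynomial integrand and no side conditions (Theorem III).

One may hope to repair the statement by asking more of the second variation. Our principal result determines how much any such repair can accomplish. Consider the non-parametric problem with $n$ dependent variables, data of class $C^2$, and side conditions of maximal rank. Suppose that a Lipschitzian extremal satisfies the strengthened Clebsch condition, and that its minimizing property follows from the values along it of the data and their first and second derivatives. Then the set where the tangent fails to be continuous is countable, and *its $(n+1)$-st derived set is empty* (Theorem I). No normality is assumed. The bound is exact: for every $n$ there is such an extremal, with a polynomial integrand, for which the $n$-th derived set is not empty (Theorem II).

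The closest earlier result known to me is that of Boarotto and Sigalotti⁽⁵⁾. For generic smooth single-input systems in dimension $N$, they bound the order of accumulation of the switchings of time-optimal extremals by $(N-1)^2$, and they point out that this bound is not sharp. Their method uses Poisson brackets of increasing length, and gains a new relation at each order of accumulation. Our induction follows that pattern, but the data are not generic and only brackets of length at most three exist. The new relations come instead from the second variation. Neither theorem contains the other.

> (1) E. J. McShane, *Sufficient conditions for a weak relative minimum in the problem of Bolza*, Trans. Amer. Math. Soc. 52 (1942); see §15.
>
> (2) A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Amer. Math. Soc., 1998; N. P. Osmolovskii, *Second-order sufficient conditions for an extremum in optimal control*, Control and Cybernetics 31 (2002); A. A. Agrachev, G. Stefani and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim. 41 (2002); A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.
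>
> (3) M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
>
> (4) H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana 2 (1986).
>
> (5) F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, arXiv:1705.10055. For several inputs see F. Boarotto, Y. Chitour and M. Sigalotti, arXiv:1909.01061.

**2. Statement of the problem.** We write $y=(x,z)$ for a point of $\mathbb R^{1+n}$ and $v\in\mathbb R^n$ for a slope. The functions $f(y,v)$ and $\phi^\beta(y,v)$, $\beta=1,\dots,m$, are of class $C^2$ on an open set $R$. We allow $0\le m\le n$; the case $m=n$ includes systems with finitely many available velocities.

Let $C_0$ be the curve $y_0(t)=(t,z_0(t))$, $0\le t\le T$, with $z_0$ Lipschitzian. Let $\Gamma$ be the least closed set containing the element $(y_0(t),z_0'(t))$ for almost all $t$. We assume throughout that $\Gamma\subset R$, and that on $\Gamma$ we have $\phi=0$ and $\operatorname{rank}\phi_v=m$.

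The end points are kept fixed. A minimum with variable ends is in particular a minimum with fixed ends, so Theorem I applies to variable ends also.

A comparison curve is $y_0+\eta$, where $\eta=(\xi,\zeta)$ is Lipschitzian, vanishes at $0$ and $T$, and has small norm $\|\eta\|=\operatorname{ess\,sup}|\eta'|$. With $w=\zeta'-\xi'z_0'$, its element and its integral are

$$p_\eta=\Big(y_0+\eta,\ z_0'+\frac{w}{1+\xi'}\Big),\qquad J(\eta)=\int_0^T(1+\xi')f(p_\eta)\,dt. \tag{2.1}$$

It is *admissible* if $\phi(p_\eta)=0$ almost everywhere. We say that $C_0$ gives a *weak relative minimum* if $J(\eta)\ge J(0)$ for all admissible curves with $\|\eta\|$ sufficiently small⁽⁶⁾. The minimum is *proper* if equality holds only for the curve $C_0$ itself.

The minimum is called *2-determined* if $C_0$ gives a weak relative minimum for all data of class $C^2$ which agree with $f,\phi$ on $\Gamma$ together with their first and second derivatives. A sufficiency theorem for $C^2$ data whose hypotheses involve only these values, as McShane's do, can yield only 2-determined minima.

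Let $\lambda$ consist of a real constant $\lambda^0$ and bounded measurable functions $\lambda^\beta(t)$. Put $L=\lambda^0f+\sum\lambda^\beta\phi^\beta$. We call $\lambda$ a *set of multipliers* if along $C_0$ the vector $P=(L-z_0'\cdot L_v,\ L_v)$ agrees almost everywhere with a Lipschitzian function satisfying the Euler equations $P'=L_y$. The *strengthened Clebsch condition* requires an $\epsilon>0$ such that, for almost all $t$,

$$L_{vv}(w,w)\ge\epsilon|w|^2\quad\text{whenever }\phi_vw=0. \tag{2.2}$$

An *admissible variation* is a Lipschitzian $\eta$ which vanishes at both ends and satisfies

$$\phi_y\eta+\phi_vw=0. \tag{2.3}$$

Expansion of (2.1), with $L$ in place of $f$, gives the second variation

$$J_2(\eta,\lambda)=\int_0^T\{L_{yy}(\eta,\eta)+2L_{yv}(\eta,w)+L_{vv}(w,w)+2\xi'L_y\eta\}\,dt. \tag{2.4}$$

Finally, $S$ is the closed set of points of $[0,T]$ having no relative neighborhood on which $z_0$ is of class $C^1$. We put $S^{(0)}=S$, and denote by $S^{(k+1)}$ the set of accumulation points of $S^{(k)}$.

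> (6) These are the neighborhoods given by McShane's inequalities (2.6) and (2.7), read for a Lipschitzian representation. For rectifiable curves he refers to an earlier paper of his on curve-space topologies, which we do not use. Our results do not concern the narrower neighborhoods with $\xi\equiv0$, in which corners cannot move.

**3. Statement of the theorems.**

**THEOREM I.** *Under the assumptions of §2, let $C_0$ satisfy the strengthened Clebsch condition with some set of multipliers, and let it give a 2-determined weak relative minimum. Then $S^{(n+1)}$ is empty. In particular $S$ is countable, and $z_0$ is of class $C^2$ outside it.*

**THEOREM II.** *For each $n\ge1$ there are a polynomial $f$ and a Lipschitzian curve $C_0$ which satisfy the hypotheses of Theorem I with $m=0$, and for which $S^{(n)}$ is not empty. The minimum is proper for every $C^2$ integrand agreeing with $f$ to the second order on $\Gamma$.*

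**THEOREM III.** *For $n=1$, $m=0$ there are a polynomial $f$ and a Lipschitzian curve $C_0$ with the following properties.*

(1) *The Euler equations and the strengthened Clebsch condition hold with $\lambda^0=1$.*

(2) *The second variation is positive for every absolutely continuous $\eta$ which vanishes at the ends, has a square integrable derivative, and is not of the form $\rho(t)y_0'(t)$.*

(3) *$C_0$ does not give a weak relative minimum.*

Theorem I is proved in §§4–8, and the examples are constructed in §§10–12. The letter $K$ denotes constants which may change from line to line.

**4. The branches of an extremal.** Write $P^z$ for the last $n$ components of $P$. By the rank condition, the equation $L_v=P^z(t)$ determines the $\lambda^\beta$ as continuous functions on $\Gamma$. If $\lambda^0$ and the $\lambda^\beta$ all vanish at one point of $\Gamma$, then $P$ vanishes there and satisfies a homogeneous linear differential equation, so that $\lambda=0$. Thus linearly independent sets of multipliers are independent at each point of $\Gamma$.

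Suppose that $\lambda$ satisfies (2.2). By continuity (2.2) holds throughout $\Gamma$. The system $L_v=P^z$, $\phi=0$ then has a nonsingular Jacobian with respect to $(v,\lambda^\beta)$ at each point of $\Gamma$.

Fix $t_*\in[0,T]$. By the implicit function theorem and compactness, only finitely many points of $\Gamma$ lie over $t_*$, say $r$. They give $r$ solutions $v_j(y,P)$, $\lambda_j^\beta(y,P)$ of class $C^1$. Put $Z(t)=(y_0(t),P(t))$. Over a small closed interval $U$, a relative neighborhood of $t_*$, the set $\Gamma$ lies on the $r$ disjoint Lipschitzian graphs $(y_0(t),v_j(Z(t)))$. Up to a null set, $U$ is therefore the disjoint union of the sets $E_j$ on which $z_0'=v_j(Z)$.

Define $H_j(y,P)=P\cdot(1,v_j)-\lambda^0f(y,v_j)$. Its derivatives with respect to $P$ and $y$ are $(1,v_j)$ and $-L_y$. Hence $H_j$ is of class $C^2$, and the field $X_j=(\partial_PH_j,-\partial_yH_j)$ is of class $C^1$.

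For $W\in\mathbb R^r$ we write $H_W=\sum W_jH_j$ and $X_W=\sum W_jX_j$. Let $u(t)$ be the unit vector $e_j$ when $t\in E_j$. Almost everywhere on $U$,

$$Z'=X_u(Z),\qquad H_u(Z)=0. \tag{4.1}$$

Near a point outside $S$ the function $u$ is constant, so $z_0$ is of class $C^2$ there.

Let $\sigma((\eta,\pi),(\hat\eta,\hat\pi))=\pi\cdot\hat\eta-\hat\pi\cdot\eta$. Differentiating $dH_j(\delta)=\sigma(\delta,X_j)$, we find

$$dH_i(DX_j\,\delta)=-D^2H_j(X_i,\delta). \tag{4.2}$$

Define a bilinear form $\Omega$ and a trilinear form $c$ on $\mathbb R^r$ by

$$\Omega_{ij}=dH_i(X_j)=\sigma(X_j,X_i),\qquad c_{lij}=d\Omega_{ij}(X_l)=D^2H_i(X_j,X_l)-D^2H_j(X_i,X_l). \tag{4.3}$$

The form $\Omega$ is skew. The form $c$ has continuous coefficients, is skew in its last two arguments, and satisfies

$$c_{lij}+c_{ijl}+c_{jli}=0. \tag{4.4}$$

Along $Z(t)$ we have

$$H_W'=\Omega(W,u),\qquad \Omega'=c(u,\cdot,\cdot). \tag{4.5}$$

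**5. A necessary condition.** From now until the end of §8 we assume the hypotheses of Theorem I. Let $z_0''$ denote the approximate derivative of $z_0'$. It equals $(v_j(Z))'$ almost everywhere on $E_j$, and so is bounded. Put

$$N_0(\eta)=\int_0^T|\zeta-\xi z_0'|^2dt,\qquad N(\eta)=N_0(\eta)+\int_0^T|w-\xi z_0''|^2dt.$$

Let $\lambda_1,\dots,\lambda_d$ be a basis of the sets of multipliers, and let $Q(\eta)\in\mathbb R^d$ have the components $J_2(\eta,\lambda_k)$.

**LEMMA 1.** *There is a $\gamma>0$ such that $|Q(\eta)|\ge\gamma N(\eta)$ for all admissible variations.*

Assuming the contrary, we shall destroy the minimum by subtracting from $(f,\phi)$ a function $\Psi=(\Psi^0,\Psi^\beta)$ of class $C^2$ which vanishes to the second order on $\Gamma$. Define a map into $\mathbb R\times L^\infty([0,T],\mathbb R^m)$ by

$$F_\Psi(\eta)=\Big(\int(1+\xi')(f-\Psi^0)(p_\eta)\,dt-J(0),\ \ (1+\xi')(\phi^\beta-\Psi^\beta)(p_\eta)\Big).$$

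Its derivative $A$ at $\eta=0$ is independent of $\Psi$. Its derivative is Lipschitzian near $0$, uniformly for $\Psi$ bounded in $C^2$ near $\Gamma$. With the pairing $\langle\lambda,(a,g)\rangle=\lambda^0a+\int\sum\lambda^\beta g^\beta dt$, we have

$$\langle\lambda,A\eta\rangle=\int(P\cdot\eta'+L_y\eta)\,dt.$$

Let $\phi_v^+=\phi_v^{\mathsf T}(\phi_v\phi_v^{\mathsf T})^{-1}$. Given $(a,g)$, take $\xi=0$ and solve $\zeta'=\phi_v^+(g-\phi_z\zeta)$, $\zeta(0)=0$. This is a preimage of $(a,g)$ under $A$ provided that $n+1$ conditions of the form $\langle\lambda,(a,g)\rangle=0$, with bounded $\lambda$, are satisfied. Consequently the range of $A$ is closed and of finite codimension, and $A$ has a bounded right inverse $A^+$ on it. By the lemma of du Bois-Reymond, the annihilator of the range consists exactly of the sets of multipliers. Let $\varpi$ be a bounded projection onto the range.

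Fix an admissible variation $\bar\eta$. For small $s>0$ the contraction principle gives a solution $\eta=s\bar\eta+A^+g$, with $g=O(s^2)$, of

$$\varpi\big(F_\Psi(\eta)+(s^3,0)\big)=0.$$

The solution depends continuously on $\Psi$. Let $\Lambda$ be the matrix with rows $\lambda_k$. The vector $\mathcal R$ with components $\langle\lambda_k,F_\Psi(\eta)+(s^3,0)\rangle$ satisfies

$$\mathcal R=\tfrac12s^2Q(\bar\eta)-\int\Lambda(t)\Psi(p_{s\bar\eta})\,dt+o(s^2), \tag{5.1}$$

uniformly for $\Psi$ bounded in $C^2$. If $\mathcal R=0$, then $y_0+\eta$ is admissible in the altered problem and its integral is $J(0)-s^3$.

Let $\Delta$ be a regularized distance to $\Gamma$⁽⁷⁾. It is comparable to the distance, is smooth off $\Gamma$, and satisfies $|D^k\Delta|\le K\Delta^{1-k}$ for $k=1,2$. Put $M=\int\Delta^2(p_{s\bar\eta})\,dt$. Locally $\Gamma$ lies on a Lipschitzian graph over the $x$-axis, and distance to such a graph is comparable to vertical distance. Differentiability almost everywhere and Fatou's lemma therefore give

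$$\liminf_{s\to0}M/s^2\ge c_0N(\bar\eta), \tag{5.2}$$

with $c_0>0$ independent of $\bar\eta$.

Put $\vartheta=1/10$. Since $\Lambda$ is continuous and of rank $d$ on $\Gamma$, there is a smooth matrix $B(y,v)$ with $|\Lambda B-\mathrm{Id}|\le\vartheta$ on $\Gamma$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. We use

$$\Psi=B\sum_{q\ge1}\psi_qb_q,\qquad \psi_q=\Delta^2\chi(\Delta/\epsilon_q),\qquad b_q\in\mathbb R^d,\quad|b_q|\le\vartheta^q.$$

The $\psi_q$ are bounded in $C^2$ near $\Gamma$, whatever the $\epsilon_q$, and each vanishes on a neighborhood of $\Gamma$. Thus these $\Psi$ vanish to the second order on $\Gamma$, form a bounded set in $C^2$, and depend continuously on $(b_q)$ in the product topology.

If the lemma is false, there are admissible variations $\eta_q$ with $|Q(\eta_q)|<c_0\vartheta^{q+1}N(\eta_q)$. We choose $s_1,\epsilon_1,s_2,\epsilon_2,\dots$ in turn, and write $\mathcal R_q,M_q$ for the quantities belonging to $\bar\eta=\eta_q$, $s=s_q$. In (5.1) we may evaluate $B$ on $C_0$, at the cost of $O(s^3)$. Take $s_q$ so small that:

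- the solution $\eta$ has norm less than $1/q$;
- $\psi_1,\dots,\psi_{q-1}$ vanish along $p_{s_q\eta_q}$;
- the first and last terms of (5.1) are together at most $\vartheta^{q+1}M_q$.

The last requirement can be met by (5.2). Then take $\epsilon_q$ so small that $\int\psi_q(p_{s_q\eta_q})\,dt\ge(1-\vartheta)M_q$. We obtain

$$\Big|b_q+\frac{\mathcal R_q}{M_q}\Big|\le3\vartheta^{q+1}+2\sum_{p>q}\vartheta^p\le\vartheta^q.$$

Hence $(b_q)\mapsto(b_q+\mathcal R_q/M_q)$ maps the product of the balls $|b_q|\le\vartheta^q$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point, at which all $\mathcal R_q$ vanish. For this $\Psi$ the curve $C_0$ gives no weak relative minimum, a contradiction.

The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

**LEMMA 2⁽⁸⁾.** *There is a set of multipliers $\lambda$, satisfying the strengthened Clebsch condition, such that $J_2(\cdot,\lambda)-N_0$ has finite index on the admissible variations.*

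Consider the forms $\mathcal A_\mu=\mu\cdot Q-N$ with $|\mu|\le1/\gamma$, and suppose that all have infinite index. By compactness there is a finite-dimensional space of admissible variations on which all have index at least $d+2$. Give it a Euclidean norm, and let $\eta$ minimize $\gamma^{-1}(|Q|^2+\epsilon^2)^{1/2}-N$ on its unit sphere. Put

$$\mu=\gamma^{-1}Q(\eta)\big(|Q(\eta)|^2+\epsilon^2\big)^{-1/2}.$$

The first order condition makes $\eta$ an eigenvector of $\mathcal A_\mu$. By Lemma 1 its eigenvalue is at least $-\epsilon/\gamma$. The second order condition gives $\mathcal A_\mu(\hat\eta)\ge-(\epsilon/\gamma)|\hat\eta|^2$ whenever $\hat\eta\perp\eta$ and $Q(\eta,\hat\eta)=0$. These are $d+1$ linear conditions. Letting $\epsilon\to0$, we obtain a form $\mathcal A_\mu$ of index at most $d+1$ on this space, a contradiction.

Thus $J_2(\cdot,\lambda)-N$ has finite index for some $\lambda$, and so has the larger form $J_2(\cdot,\lambda)-N_0$.

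If (2.2) failed for this $\lambda$, there would be a set of positive measure carrying a measurable unit vector $w_0\in\ker\phi_v$ with $L_{vv}(w_0,w_0)\le\frac12$. For bounded scalar functions $g$ supported on this set, take $\xi=0$ and $\zeta'=gw_0-\phi_v^+\phi_z\zeta$, $\zeta(0)=0$. Then

$$J_2-N\le-\tfrac12\|g\|_{L^2}^2+K\|g\|_{L^2}\|\zeta\|_{L^2}.$$

The map $g\mapsto\zeta$ is compact in $L^2$. So the right member is negative for all nonzero $g$ in a subspace of finite codimension, on which we may also require $\zeta(T)=0$. This contradicts the finiteness of the index.

> (7) E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton, 1970, Chapter VI, §2.
>
> (8) The passage from multipliers depending on the variation to a single multiplier of finite index is a known device. See A. A. Agrachev and A. V. Sarychev, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire 13 (1996), and A. V. Arutyunov, *Second-order conditions in extremal problems. The abnormal points*, Trans. Amer. Math. Soc. 350 (1998).

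**6. Variations which move the corners⁽⁹⁾.** We fix the multipliers of Lemma 2 and apply §4 to them at an arbitrary point $t_*$.

A Lipschitzian function $\rho:[\alpha,\beta]\to\mathbb R^r$, where $[\alpha,\beta]\subset U$, is called *adapted* if each $\rho_j'$ vanishes almost everywhere outside $E_j$. For $t\in E_j$, let $\rho^*(t)$ be $\rho(t)$ with its $j$-th component replaced by zero. Put $\kappa=\int_\alpha^\beta|\rho^*|\,dt$.

**LEMMA 3.** *There is a $K$, independent of $\alpha,\beta,\rho$, such that every adapted $\rho$ vanishing at $\alpha$ and $\beta$ satisfies*

$$\int_\alpha^\beta\{\Omega(\rho,\rho')+c(\rho,\rho,u)\}\,dt+K\kappa^2\ \ge\ \frac12\int_\alpha^\beta\Big|\sum_j\rho_j(v_j-z_0')\Big|^2dt. \tag{6.1}$$

Write $\rho'=au$ with $a$ scalar. Let $\delta=(\eta,\pi)$ solve

$$\delta'=DX_u\,\delta+aX_u,\qquad\delta(\alpha)=0.$$

The difference $\theta=\delta-X_\rho$ satisfies $\theta'=DX_u\theta+b$, where $b=DX_uX_\rho-DX_\rho X_u$. Since $b$ is linear in $\rho$ and vanishes for $\rho=u$, we have $b=O(|\rho^*|)$. Therefore $\theta=O(\kappa)$.

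On $E_j$ we have $\xi'=a$ and $w=dv_j(\delta)$. Differentiate the identities defining $v_j$, and let $\mu$ have the components $d\lambda_j^\beta(\delta)$. We find that $\eta$ satisfies (2.3), and that

$$\pi^z=L_{vy}\eta+L_{vv}w+\phi_v^{\mathsf T}\mu,\qquad \pi'=L_{yy}\eta+L_{yv}w+\phi_y^{\mathsf T}\mu+aL_y.$$

If $\hat\eta$ is any Lipschitzian solution of (2.3), the polarized integrand of (2.4) at $(\eta,\hat\eta)$ is consequently

$$\hat\eta\cdot\pi'+\hat w\cdot\pi^z+\hat\xi'L_y\eta=(\hat\eta\cdot\pi)'-\hat\xi'\,dH_u(\delta). \tag{6.2}$$

First take $\hat\eta=\eta$. Since $\delta(\beta)=O(\kappa)$, the integral of (6.2) is

$$\int\Omega(\rho,\rho')\,dt-\int dH_{\rho'}(\theta)\,dt+O(\kappa^2).$$

Integration by parts and (4.2) give

$$-\int dH_{\rho'}(\theta)\,dt=\int\{D^2H_\rho(X_u,\theta)-D^2H_u(X_\rho,\theta)+dH_\rho(b)\}\,dt.$$

The first two terms in braces are together $O(|\rho^*|\kappa)$. The third equals $c(\rho,\rho,u)$, by (4.2) and (4.3).

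Extend $\eta$ by zero to the left of $\alpha$. To the right of $\beta$, extend it as a solution of (2.3) with $\eta,\eta'=O(\kappa)$. Then

$$J_2(\eta)=\int_\alpha^\beta\{\Omega(\rho,\rho')+c(\rho,\rho,u)\}\,dt+O(\kappa^2),\qquad \zeta-\xi z_0'=\sum\rho_j(v_j-z_0')+O(\kappa), \tag{6.3}$$

the sum being understood as zero outside $[\alpha,\beta]$. This sum is $O(|\rho^*|)$, and $dH_u(\delta)=\Omega(u,\rho)+O(\kappa)=O(|\rho^*|+\kappa)$. So by (6.2), the polarized forms of $J_2$ and $N_0$ at $(\eta,\hat\eta)$ are at most

$$K\kappa\operatorname{ess\,sup}(|\hat\eta|+|\hat\eta'|) \tag{6.4}$$

in absolute value.

The values at $T$ of the solutions of (2.3) vanishing at $0$ form a linear space, which contains $\eta(T)$. Choose once for all such a solution depending linearly on its value at $T$, and subtract from $\eta$ the one with value $\eta(T)$. This correction and its derivative are $O(\kappa)$. The corrected $\eta$ is an admissible variation, and (6.3) and (6.4) remain true.

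Finally let $\mathcal A=J_2-N_0$. Let $\eta_1,\dots,\eta_p$ span a maximal negative definite subspace, with $\mathcal A(\eta_i,\eta_k)=-\delta_{ik}$. The form is non-negative on the $\mathcal A$-orthogonal complement, so

$$\mathcal A(\eta)\ge-\sum_i\mathcal A(\eta,\eta_i)^2\ge-K\kappa^2.$$

Together with (6.3), this proves (6.1).

The *right index set* at $t$ consists of those $j$ for which $E_j\cap(t,t+\epsilon)$ has positive measure for every $\epsilon>0$. The left index set is defined in the same way. We write $\mathbb R^I$ for the span of the $e_j$ with $j\in I$.

**LEMMA 4.** *Let $I$ be the right index set at $\alpha$. Then $H_j$ and $\Omega_{ij}$ vanish at $Z(\alpha)$ for $i,j\in I$. Moreover (6.1) holds for every adapted $\rho$ with values in $\mathbb R^I$ and $\rho(\beta)=0$, whatever the value of $\rho(\alpha)$.*

The assertion about $H_j$ follows from (4.1). Let $i\ne j$ belong to $I$. In $(\alpha,\alpha+\epsilon)$ choose four successive disjoint intervals meeting $E_i,E_j,E_i,E_j$ respectively in positive measure. On them an adapted $\rho$ can go round a unit square in the $(i,j)$-plane, in either sense. Then (6.1) gives $\pm2\Omega_{ij}(Z(\alpha))+O(\epsilon)\ge0$, so $\Omega_{ij}(Z(\alpha))=0$.

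For the last assertion, replace $\rho_j$ by $\rho_j-\rho_j(\alpha)g_j$, where $g_j$ is Lipschitzian, decreases from $1$ to $0$, and has derivative zero outside $E_j\cap(\alpha,\alpha+\epsilon)$. On $(\alpha,\alpha+\epsilon)$ the form $\Omega$ is $O(\epsilon)$ on $\mathbb R^I$, and the total variation of $\rho$ remains bounded. So each term of (6.1) changes by $O(\epsilon)$. Apply Lemma 3 and let $\epsilon\to0$.

Reversal of the $x$-axis gives a problem of the same kind, changes the sign of $\Omega$, and leaves $c$ unaltered. Hence all statements about right index sets have counterparts on the left.

> (9) The substitution $\delta=X_\rho+\theta$ and the vanishing of $\Omega$ in Lemma 4 are modeled on B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control 4 (1966). The use of second variations of switching times to restrict switchings appears in A. A. Agrachev and R. V. Gamkrelidze, *Symplectic geometry for optimal control*, in Nonlinear Controllability and Optimal Control, Dekker, 1990.

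**7. A change of scale.** Let $t_q\to t_*$, where all the $t_q$ have the same right index set $I$, with at least two elements. The sequence may be constant. Let $\ell_q\to0$ be positive numbers such that $(t_q,t_q+2\ell_q)$ lies in $U$ and meets no $E_j$ with $j\notin I$ in positive measure. In the limiting formulas below, $v_j$ and $c$ denote their values at $Z(t_*)$, and $c$ is restricted to $\mathbb R^I$.

Put

$$Y_q(s)=\int_0^su(t_q+\ell_qs')\,ds',\qquad0\le s\le1.$$

After passage to a subsequence, $Y_q\to Y$ uniformly and $Y_q'\to Y'$ weakly in $L^2$. The components of $Y'$ are non-negative and have sum $1$. By Lemma 4 and (4.5), at the point $Z(t_q+\ell_qs)$ we have, uniformly in $s$ and on $\mathbb R^I$,

$$\ell_q^{-1}\Omega\to c(Y(s),\cdot,\cdot),\qquad \ell_q^{-2}H_W\to h(s)\cdot W:=\int_0^sc(Y,W,Y')\,ds'. \tag{7.1}$$

The equation $H_u=0$ gives in the limit

$$h\cdot Y'=0\quad\text{almost everywhere}. \tag{7.2}$$

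Fix $0<\tau\le1$, and put $V=Y(\tau)$, $g(\tau)=h(\tau)\cdot V$. By (7.1), (7.2) and an integration by parts,

$$\int_0^\tau c(Y,V,Y')\,ds=\int_0^\tau c(Y,Y,Y')\,ds=g(\tau). \tag{7.3}$$

By (4.4), $c(V,Y,Y')=2c(Y,V,Y')-[c(Y,V,Y)]'$. Hence

$$\int_0^\tau c(V,Y,Y')\,ds=2g(\tau). \tag{7.4}$$

**LEMMA 5.** *If $g(\tau)=0$, there is an $i\in I$ such that $Y(s)=se_i$ on $[0,\tau]$.*

The function $\rho(t_q+\ell_qs)=Y_q(s)-Y_q(\tau)$, $0\le s\le\tau$, is adapted, and Lemma 4 applies to it. Here $\kappa=O(\ell_q)$. Divide (6.1) by $\ell_q$ and pass to the limit. By (7.3) and (7.4) the left member tends to

$$\int_0^\tau\{c(Y,Y-V,Y')+c(Y-V,Y-V,Y')\}\,ds=-2g(\tau)=0.$$

The right member tends to

$$\frac12\sum_i\int_0^\tau(\tau-s)^2|\bar v(s)-v_i|^2\,Y_i'\,ds,\qquad \bar v(s)=\frac{\sum_j(V_j-Y_j(s))v_j}{\tau-s}.$$

Thus for almost all $s$ we have $\bar v(s)=v_i$ whenever $Y_i'(s)>0$. The function $\bar v$ is continuous on $[0,\tau)$ and the $v_i$ are distinct. So $\bar v$ is constantly equal to one $v_i$, and $Y'=e_i$.

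**LEMMA 6.** (a) *The form $c(Y(\tau),\cdot,\cdot)$ is different from zero for each $\tau\in(0,1]$.* (b) *If $t_q+\frac12\ell_q\in S$ for all $q$, then $g(1)\ne0$.*

If either assertion fails, (7.4) and Lemma 5 give, say, $Y(s)=se_1$ on $[0,\tau]$, where $\tau=1$ in case (b). Put $s_0=0$ in case (a) and $s_0=\frac14$ in case (b). Let $U_q=[t_q+s_0\ell_q,\ t_q+\tau\ell_q]$. We may suppose that the indices $j$ for which $E_j\cap U_q$ has positive measure are the same for all $q$. For each of them,

$$c(e_1,e_1,e_j)=0. \tag{7.5}$$

In case (a) this is immediate. In case (b), $H_j$ vanishes somewhere on each $U_q$, so $h_j(s)=\frac12s^2c(e_1,e_j,e_1)$ vanishes for some $s\ge\frac14$.

On $U_q$ take the adapted function $\rho=\rho_1e_1$, where

$$\rho_1(t_q+\ell_qs)=\min\{Y_{q,1}(s)-Y_{q,1}(s_0),\ Y_{q,1}(\tau)-Y_{q,1}(s)\}.$$

Put $D_q=\int_{U_q\setminus E_1}\rho_1^2\,dt$. This is positive for large $q$. Indeed, in case (a), $\rho_1$ is positive immediately to the right of $t_q$, where a second index of $I$ occurs. In case (b), $\rho_1$ is positive at the point $t_q+\frac12\ell_q$ of $S$, and no neighborhood of that point is contained almost wholly in $E_1$.

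Now $\Omega(\rho,\rho')=0$, and $c(\rho,\rho,u)=0$ on $E_1$. By (7.5) and continuity, $\int c(\rho,\rho,u)\,dt=o(D_q)$. By Schwarz' inequality, $\kappa^2\le\ell_qD_q$. The right member of (6.1), however, is at least a fixed positive multiple of $D_q$. This contradiction proves the lemma.

**8. Proof of Theorem I.** For a set $I$ of indices, let $\operatorname{rk}I$ be the rank of the linear map $W\mapsto c(W,\cdot,\cdot)$ from $\mathbb R^I$ to the skew forms on $\mathbb R^I$. The form $c$ is always evaluated at $Z(t_*)$.

**LEMMA 7.** *Let $k\ge1$ and $t_q\to t_*$. Suppose that each $t_q$ is a limit of points of $S^{(k-1)}$ lying strictly on one side of it, the side being the same for all $q$, and that each $t_q$ has the index set $I$ on that side. Then $\operatorname{rk}I\ge k+1$.*

We use induction on $k$, and may take the side to be the right. The set $I$ has at least two elements, since points of $S$ accumulate on that side.

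*First case: $k=1$.* Apply §7, choosing $\ell_q$ so that $t_q+\frac12\ell_q\in S$. By Lemma 6(a), $c\ne0$. Suppose that the rank is $1$, so that $c=\mu\otimes\omega$ with a linear form $\mu$ and a skew form $\omega$. Then (4.4) says that $\mu\wedge\omega=0$. Hence $\omega=\mu\wedge\nu$ for some linear form $\nu$.

Write $a(s)=\mu(Y(s))$, $b(s)=\nu(Y(s))$ and $p(s)=\int_0^sab'\,ds'$. By (7.1),

$$h\cdot W=p\,\mu(W)-\tfrac12a^2\nu(W).$$

So (7.2) reads $2pa'=ap'$. By Lemma 6(a), $a$ does not vanish on $(0,1]$. Therefore $p=k_0a^2$ with a constant $k_0$, and it follows that $b=2k_0a$. Then

$$g(1)=p(1)a(1)-\tfrac12a(1)^2b(1)=0,$$

contrary to Lemma 6(b).

*Second case: $k\ge2$.* Apply §7, choosing $\ell_q$ so that $t_q+\ell_q\in S^{(k-1)}$. After passage to a subsequence, these points satisfy the hypothesis of the lemma for $k-1$, with an index set $I'$. By the choice of $\ell_q$ in §7 we have $I'\subset I$, and by induction $\operatorname{rk}I'\ge k$.

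By Lemma 4, $\Omega$ vanishes on $\mathbb R^{I'}$ at $Z(t_q+\ell_q)$. So by (7.1) the form $c(Y(1),\cdot,\cdot)$ vanishes on $\mathbb R^{I'}$. By Lemma 6(a) it does not vanish on $\mathbb R^I$.

Consider restriction to $\mathbb R^{I'}$ as a linear map on the space of forms $c(W,\cdot,\cdot)$, $W\in\mathbb R^I$. Its kernel is not zero, and its image has dimension at least $\operatorname{rk}I'$. Hence $\operatorname{rk}I\ge k+1$, and the lemma is proved.

Now let $t_*\in S^{(k)}$ with $k\ge1$. Apply Lemma 7 with $t_q=t_*$. One of the index sets $I$ at $t_*$ has $\operatorname{rk}I\ge k+1$.

By (4.3), $c(W,\cdot,\cdot)$ depends on $W$ only through $X_W$. So $\operatorname{rk}I$ is at most the dimension of the span of the vectors $X_j(Z(t_*))$, $j\in I$. By Lemma 4 the nondegenerate skew form $\sigma$ on $\mathbb R^{2n+2}$ vanishes on this span, whose dimension is therefore at most $n+1$. Thus $k\le n$.

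It follows that $S^{(n+1)}$ is empty. The set $S$ is then a finite union of discrete sets, and is countable. The smoothness of $z_0$ outside $S$ was noted in §4. This proves Theorem I.

**9. A corollary.** The proof gives more in two special situations.

**COROLLARY.** (a) *Under the hypotheses of Theorem I, if at most two points of $\Gamma$ lie over each $t$, then $S$ is finite.*

(b) *Let $m=0$, and let $f_{vv}$ be positive definite on $\Gamma$. Suppose that $C_0$ gives a weak relative minimum for every integrand $f-\psi(y)$, where $\psi$ is of class $C^2$ and vanishes to the second order on $C_0$. Then $S^{(n+1)}$ is empty.*

For (a), the skew forms on a plane make up a space of dimension one. Hence $\operatorname{rk}I\le1$, and $S^{(1)}$ is empty by Lemma 7.

For (b), repeat the proof of Lemma 1 with $B=1$, with $\Delta$ a regularized distance from $y$ to $C_0$, and with $N_0$ in place of $N$. For $\lambda^0=1$ this gives $|J_2|\ge\gamma N_0$, and $J_2\ge0$ because $C_0$ minimizes. So $\lambda^0=1/\gamma$ satisfies the conclusion of Lemma 2, and §§6–8 apply.

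The perturbations in (b) leave $f_{vv}$ and the Weierstrass function unchanged everywhere. Thus, without side conditions, adding Legendre or Weierstrass conditions to the second order hypotheses does not remove the bound. The hypothesis of (b) on $f-\psi$ is satisfied, in particular, whenever $J(\eta)-J(0)\ge\gamma\int|z-z_0|^2dx$, with $\gamma>0$, for all curves $z=z(x)$ in a first order neighborhood.

**10. Polygonal extremals.** Both examples use the same construction. Let $s_1,\dots,s_r$ be distinct slopes, and let $G_1(y),\dots,G_r(y)$ be polynomials. Choose polynomials $l_j(v)$ with $l_j(s_i)=\delta_{ij}$. Then $\chi_j=1-(1-l_j^3)^3$ satisfies $\chi_j=\delta_{ij}+O(|v-s_i|^3)$. Define

$$f(y,v)=\prod_j|v-s_j|^2+\sum_j\chi_j(v)\,dG_j(y)(1,v). \tag{10.1}$$

Take $\lambda^0=1$. On a segment of slope $s_j$ we have $P=dG_j$, and the Euler equations hold. Also $f_{vv}=c_j\,\mathrm{Id}$ there, with a constant $c_j>0$. The segment contributes to (2.4) the amount

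$$\big[D^2G_j(\eta,\eta)\big]_{\text{start}}^{\text{end}}+c_j\int|w|^2dt. \tag{10.2}$$

Our curves consist, apart from a countable closed set, of such segments, which we call *sides*. The sides will fall into groups of one or two consecutive sides, on each of which $P$ is continuous and vanishes at both ends. With $P=0$ at the remaining points, $P$ is then Lipschitzian on the whole curve. So the Euler equations and the strengthened Clebsch condition hold throughout.

**11. An example with $S^{(n)}$ not empty.** Let $u^0,\dots,u^n$ be Euclidean coordinates in $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$. Put

$$x=\sum_{i=0}^n2^iu^i,\qquad z=(u^1,\dots,u^n),$$
$$A_k=e_k,\qquad B_k=e_0+\dots+e_k,\qquad D_k=B_k+e_k.$$

We construct a polygon $\Pi_k$ joining $0$ to $B_k$ in the span of $e_0,\dots,e_k$. The polygon $\Pi_0$ is a segment. For $k\ge1$, the polygon $\Pi_k$ consists of the origin and of the following pieces:

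- the *copies* $3^{-q}(e_k+\Pi_{k-1})$, $q\ge0$, which join $3^{-q}A_k$ to $3^{-q}B_k$;
- the *bridges*, $q\ge1$, each having two sides and the successive vertices $3^{-q}B_k$, $3^{-q}D_k$, $3^{-q}(3A_k)$.

The sides of $\Pi_n$ have the $2n+1$ directions $e_0$, $e_k$, $e_k-B_{k-1}$ $(1\le k\le n)$. No two of these are parallel, and $x$ is positive on each. Thus $C_0=\Pi_n$ is a Lipschitzian graph.

The corners of $\Pi_1$ accumulate only at $0$. By induction, for $k\ge2$ the $(k-1)$-st derived set belonging to $\Pi_k$ consists of $0$ and the points $3^{-q}A_k$. Hence for $\Pi_n$ we have $S^{(n)}=\{0\}$.

To the direction $e_0$ we assign $G=0$. For $k\ge1$ use the following coordinates in the span of $e_0,\dots,e_k$:

$$a=u^{k-1},\qquad b=u^k-u^{k-1},\qquad \tau=(u^i-u^{i-1})_{1\le i<k}.$$

The points $B_k,D_k,3A_k$ have $\tau=0$ and $(a,b)=(1,0),(1,1),(0,3)$ respectively. To the directions $e_k$ and $e_k-B_{k-1}$ we assign, in this order,

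$$G^+=b^2(b-a)+|\tau|^2(2b-a),\qquad G^-=a^2(b-a)+|\tau|^2(b-2a).$$

These satisfy

$$G^+-G^-=(a+b)\{(a-b)^2+|\tau|^2\}.$$

Hence $dG^+=0$ at $B_k$, $dG^+=dG^-$ at $D_k$, and $dG^-=0$ at $3A_k$. The two polynomials are homogeneous and independent of $u^{k+1},\dots,u^n$, so the same relations hold on every copy of this bridge in $\Pi_n$. Thus §10 applies, and we define $f$ by (10.1).

For a Lipschitzian vector field $\eta$ along a union of bridges and sides of direction $e_0$, define the *energy*

$$\mathcal E=\sum_{\text{sides}}\Big\{\big[D^2G(\eta,\eta)\big]_{\text{start}}^{\text{end}}+\int|\dot\eta^\perp|^2ds\Big\}.$$

Here $s$ is arc length, and $\dot\eta^\perp$ is the component of $d\eta/ds$ normal to the side.

Let $\eta_B,\eta_D,\eta_A$ be the values of $\eta$ at the vertices of a bridge of scale $\epsilon\le1$. The bracketed terms of its two sides add up to

$$\epsilon\Big\{2(b^2+|\tau|^2)(\eta_B)+4\big((a-b)^2+|\tau|^2\big)(\eta_D)+6(a^2+|\tau|^2)(\eta_A)\Big\}. \tag{11.1}$$

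In particular all energies are non-negative.

**LEMMA 8.** *For Lipschitzian $\eta$ on $\Pi_k$, with values in the span of $e_0,\dots,e_k$,*

$$\sum_{\text{sides}}(\text{length})\big(|\eta(\text{start})|^2+|\eta(\text{end})|^2\big)\le K\big(\mathcal E+|\eta(0)|^2+|\eta(B_k)|^2\big). \tag{11.2}$$

This is trivial for $k=0$. Let $k\ge1$, and drop the subscript from $A,B,D$.

The form (11.1) vanishes only if $\eta_B,\eta_D,\eta_A$ are multiples of $B,D,3A$. Suppose in addition that the increment of $\eta$ along each of the two sides is parallel to that side. Then the three factors are equal, because consecutive vertices are linearly independent. Now a non-negative quadratic form in finitely many variables dominates a multiple of the squared distance to its null space. So for the $q$-th bridge there is a number $\mu_q$ such that

$$|\eta_B-\mu_qB|^2+|\eta_D-\mu_qD|^2+|\eta_A-3\mu_qA|^2\le K3^q\,\mathcal E(\text{bridge}). \tag{11.3}$$

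Let $\eta^k$ be the component of $\eta$ along $e_k$, and put $\mu_0=\eta^k(B)$. Let $\mathcal E_q$ be the energy of the $q$-th copy together with the adjoining bridges. The vector $e_k$ is normal to all sides of this copy, so the oscillation of $\eta^k$ on it is at most $K\mathcal E_q^{1/2}$. Comparing the two ends of the copy and using (11.3), we get

$$|3\mu_{q+1}-\mu_q|\le K(3^q\mathcal E_q)^{1/2}.$$

The numbers $m_q=3^{-q/2}|\mu_q|$ therefore satisfy $m_{q+1}\le3^{-3/2}m_q+K\mathcal E_q^{1/2}$. Hence $\sum m_q^2\le K(\mathcal E+\mu_0^2)$. By (11.3),

$$\sum3^{-q}|\eta|^2\le K\big(\mathcal E+|\eta(B)|^2\big), \tag{11.4}$$

the sum extending over the vertices of the $q$-th bridge and over all $q\ge1$. This bounds the part of (11.2) that comes from the bridges.

On the $q$-th copy, apply the inductive hypothesis to $\eta-\eta^ke_k$. Under a contraction of the polygon by $\epsilon=3^{-q}$, lengths and bracketed terms are multiplied by $\epsilon$, and the integral in $\mathcal E$ by $1/\epsilon$. The component $\eta^k$ is controlled by its oscillation and one end value. Thus the copy contributes at most

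$$K\big\{\mathcal E_q+3^{-q}\big(|\eta(3^{-q}A)|^2+|\eta(3^{-q}B)|^2\big)\big\}.$$

Summation and (11.4) prove the lemma.

Now let $y_0+\eta$ be a comparison curve with $\|\eta\|<\epsilon$. For small $\epsilon$ it is a graph $z=z(x)$. Replace $\xi$ by its linear interpolant on each side, and $\zeta(t)$ by $z(t+\xi(t))-z_0(t)$. This represents the same curve, and each side corresponds to the same arc as before. The slope on that arc differs from the slope of the side by $O(\epsilon)$. So the new $\eta$ has $\|\eta\|\le K\epsilon$.

On each side $\eta$ now differs from its linear interpolant by at most $2\int_{\text{side}}|w|\,dt$. Also $|w|$ is comparable to $|\dot\eta^\perp|$. Since $\eta$ vanishes at both ends, (10.2), (11.1) and Lemma 8 give a $\gamma>0$ such that

$$J_2(\eta)\ge\gamma\int(|\eta|^2+|w|^2)\,dt. \tag{11.5}$$

Take any $C^2$ integrand which agrees with $f$ to the second order on $\Gamma$, and expand it at $p_\eta$ in (2.1). The linear terms integrate to zero by the Euler equations, and we obtain

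$$J(\eta)-J(0)=\tfrac12J_2(\eta)+o(1)\int(|\eta|^2+|w|^2)\,dt,$$

where $o(1)$ tends to zero with $\epsilon$, uniformly in $\eta$. By (11.5) this is positive for small $\epsilon$ unless $\eta=0$. This proves Theorem II. We make no claim that these minima are strong.

**12. An example with positive second variation and no minimum.** Let $n=1$. Let $C_0$ consist of the origin and the polygon with vertices

$$V_q=2^{-q}\big(3,(-1)^q\big),\qquad q=0,1,2,\dots.$$

The side from $V_{q+1}$ to $V_q$ has slope $(-1)^q$. In (10.1) assign the polynomial $0$ to the slope $-1$, and to the slope $+1$ the polynomial

$$G=(x-3z)^2(x+3z)^2\big(3z-x+\tfrac13x^2\big).$$

All vertices lie on the lines $x=\pm3z$, where $G$ and $dG$ vanish. By §10, assertion (1) of Theorem III holds. Also $J(0)=0$.

The last factor of $G$ is positive at the even vertices and negative at the odd ones. Formula (10.2) remains valid when $\eta'$ is only square integrable, and it gives

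$$J_2(\eta)=\sum_qk_q\big(\xi-3(-1)^q\zeta\big)^2\Big|_{V_q}+8\int w^2dt,\qquad k_q>0.$$

Suppose that this is zero. Then $w=0$, and $\eta=\mu_qV_q$ at $V_q$ for some numbers $\mu_q$. On a side of slope $\pm1$ the function $\zeta\mp\xi$ is constant, and $z\mp x$ is a nonzero constant. Hence $\mu_{q+1}=\mu_q$. Since $\mu_0=0$, all the $\mu_q$ vanish, and $\eta=\xi y_0'$. This proves (2).

Finally let $q\ge2$ be even, and put $\delta=2^{-q}$. Replace $V_p$ by $(1+\delta)V_p$ for all $p>q$, and replace $V_q$ by

$$\tilde V=\delta(3+\delta,\ 1-\delta).$$

The new polygon has the same end points as $C_0$, and each of its sides is parallel to the corresponding side of $C_0$. With $\eta$ linear on the sides we have $\|\eta\|\le K\delta$.

The integral along the new polygon is the sum of the increments of $G$ over the rising sides. Every vertex except $\tilde V$ still lies on one of the lines $x=\pm3z$, so

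$$J(\eta)=G(\tilde V)=16\,\delta^8(6-2\delta)^2\Big\{\tfrac13(3+\delta)^2-4\Big\}<0.$$

Letting $q\to\infty$ proves (3), and completes the proof of Theorem III.

For the parametric integrand $r^0f(y,r^1/r^0)$, this curve is a simple rectifiable arc with fixed ends. It satisfies the Euler equations and McShane's uniform Clebsch condition, and its second variation is positive on all variations which are not essentially null. It is therefore the counterexample announced in §1.
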